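# A Redundancy Trichotomy for Correcting a Fixed Number of Errors in Nanopore-Sequencing Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nanopore reports the Hamming weight of a sliding window, correcting one substitution in its output costs about $\log\log n$ redundant bits. We study every pore model whose noiseless outputs are the labels of walks in a primitive finite graph with at least two labels. This includes arbitrary weights and arbitrary nonconstant tables of current levels. We show that two integers $\tau\le\delta\le2\tau$ govern the optimal redundancy for a fixed number $t$ of errors. It is $O(1)$ if $t<\tau$, it is $\Theta(\log\log n)$ if $\tau\le t<\delta$, and it is $\Theta(\log n)$ if $t\ge\delta$. This holds for substitutions, for insertions and deletions, and for general edits, with thresholds that depend on the error type. For substitutions, the redundancy is $(1+o(1))\log\log n$ throughout the middle range and $(1+o(1))\log n$ for $\delta\le t<2\delta$. These results answer a question of Banerjee *et al.* on non-uniform weights.

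## I. Introduction

Nanopore sequencers are attractive readers for DNA storage because they are small and handle long strands. As a strand moves through the pore, the measured current depends on the $\ell$ nucleotides inside it. This intersymbol interference complicates decoding, but it also means that each nucleotide is measured several times. A basic task is to find out how much protection this provides for free.

Mao *et al.* [1] and Hulett *et al.* [2] studied the capacity of such channels. Much of the work on worst-case errors takes the current level to be the Hamming weight, or the composition, of the window. In that model, one substitution costs $\log\log n+O(1)$ bits [3], [4]. For $\ell=2$, Sun and Ge [4] showed that two substitutions cost $\log n+O(\log\log n)$ bits. For minimum distance four over nonbinary alphabets, they left a gap between $\log\log n$ and $2\log\log n$. Xie and Chen [6] studied edits when the pore reports the entire window.

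Banerjee, Yehezkeally, Wachter-Zeh and Yaakobi [5] stated a lower bound of $t\log n-O(1)$ for $t\ge2$ substitutions. They asked whether it persists when the positions in the window have non-uniform weights. That bound is in fact incorrect already for uniform weights (Remark 17). We address the underlying question for every pore model.

**Question 1.** For an arbitrary assignment of current levels to windows, how does the minimum redundancy needed to correct $t$ errors in the read vector grow with its length $n$?

Our main result, Theorem 15, gives the order of growth for every fixed $t$. It applies to all channels of Definition 2, which also allows constraints on the input. The thresholds $\tau$ and $\delta$ are given in Definition 3.

| Range | Order, for each error type | Substitutions, up to lower-order terms |
|---|---|---|
| $t<\tau$ | $O(1)$ | $O(1)$ |
| $\tau\le t<\delta$ | $\Theta(\log\log n)$ | $\log\log n$ |
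| $\delta\le t<2\delta$ | $\Theta(\log n)$ | $\log n$ |
| $t\ge2\delta$ | $\Theta(\log n)$ | between $\lfloor t/\delta\rfloor\log n$ and $(\lfloor 2t/\delta\rfloor-1)\log n$ |

The main work lies in the upper bounds of the first two rows. The usual method [3], [4] confines the errors to a window of length $O(\log n)$ and applies a classical code there. It gives a multiple of $\log\log n$ that grows with $t$. We show that, for substitutions with $t<\delta$, the true multiple is always zero or one.

Section II gives the definitions. Section III proves that a finite-state checksum suffices when $t<\tau$. Section IV constructs the hash that gives the coefficient one. Section V adds the lower bounds, one of which extends the clique covers of [3], [5], [8], and proves the main theorem. Section VI treats weighted reads.

## II. Preliminaries

Logarithms are to base two, and $[n]=\{1,\dots,n\}$. Implied constants may depend on the channel and on $t$. In a monoid, $a$ is a *factor* of $b$ if $b=pas$ for some $p,s$. It is a *prefix* if we can take $p=1$, and a *suffix* if we can take $s=1$. In the monoid $Y^*$ of words over $Y$, the identity $1$ is the empty word.

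We fix one of three distances $d$: the Hamming distance, the insertion–deletion distance, or the edit distance. The Hamming distance between words of different lengths is infinite. All three satisfy $d(pas,pbs)=d(a,b)$.

**Definition 2.** A *read channel* is a finite directed graph with a start vertex, an end vertex, and edge labels from a finite set $Y$. At least two labels must occur. The graph must be *primitive*: for some $\kappa$, every ordered pair of vertices is joined by a walk of exactly $\kappa$ edges.

The set $\mathcal R_n$ of *read vectors* consists of the labels of the length-$n$ walks from the start to the end. We write $F$ for the set of labels of all walks, and $F_n$ for those of length $n$.

Any nonconstant function $f:\{0,\dots,q-1\}^\ell\to Y$ gives a read channel. Take the de Bruijn graph, whose edges are the $\ell$-mers, label it by $f$, and start and end at $0^{\ell-1}$. The model of [5] is the case where $f$ is the Hamming weight. One may also forbid some $\ell$-mers, provided Definition 2 still holds.

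Let $r(n,D)$ be the minimum of $\log|\mathcal R_n|-\log|\mathcal C|$ over codes $\mathcal C\subseteq\mathcal R_n$ with minimum distance greater than $D$. Correcting $t$ errors corresponds to $D=2t$. When the read vector determines the input, this is the usual redundancy.

A word $z\in F$ is *synchronizing* if $pz,zs\in F$ implies $pzs\in F$ [9]. Nonempty synchronizing words exist. Indeed, there are finitely many sets $\{s:zs\in F\}$, and extending $z$ to the left can only shrink this set, so it suffices to make it minimal. Fix such a word $z$.

**Definition 3.** A *defect* is a pair of words $(u,v)$ such that $uv\ne vu$ and $u^ivu^j\in F$ for all $i,j\ge0$. Put
$$\tau=\min\{d(u,v):(u,v)\text{ is a defect}\},\qquad \delta=\min\{d(a,b):a\ne b,\ zaz,zbz\in F\}.$$

Thus $\tau$ is the least cost of a change that can be placed anywhere in a periodic read, and $\delta$ is a free distance. Two differently labelled closed walks of equal length at one vertex form a defect, so $\tau$ is finite.

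The number $\delta$ does not depend on $z$. If $z'$ is also synchronizing, choose $p,s$ with $z'pz,zsz'\in F$. Then $zaz\in F$ implies $z'(pzazs)z'\in F$, and the argument is symmetric.

**Example 4.** Consider Hamming-weight or composition reads with $\ell\ge2$, under the Hamming distance. Take a binary input whose ones are $\ell$ apart, except for one pair that is $\ell-1$ apart. Exactly one window contains two ones, and every other window contains one. Hence $\tau=1$.

The read of the all-zero window is synchronizing. Changing the input between two such windows changes the first and the last affected read, and a transposition changes only two reads. Hence $\delta=2$.

The language $F$ is regular. So some morphism $h$ from $Y^*$ onto a finite monoid *recognizes* $F$, meaning that $h(x)$ determines whether $x\in F$.

**Lemma 5.** Let $h$ recognize $F$. For each $p\ge1$, there are $p$ distinct words of $F$ with the same length $O(p)$, the same image under $h$, and pairwise distances at most $2\tau$. Moreover, $\delta\le2\tau$.

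*Proof:* Take a defect with $d(u,v)=\tau$, and $k\ge1$ such that $h(u^k)$ is idempotent. The words $u^{ki}vu^{k(p+1-i)}$, $i\in[p]$, have equal images. They are distinct, since $v$ commutes with no positive power of $u$. Each is within distance $\tau$ of $u^{k(p+1)+1}$.

By primitivity, one of these words extends to a word $zaz\in F$ in which it lies inside $a$. Replacing it by another of them shows that $\delta\le2\tau$. ∎

A *$b$-bit hash* is a map with at most $2^b$ values. It *separates* two words if its values on them differ. To add hash values, we identify their range with a cyclic group. By greedy graph coloring, the words of length at most $m$ over $Q$ letters have an $O(\log(mQ))$-bit hash that separates distinct words within any fixed distance. We call it a *greedy hash*.

## III. Correcting Errors with Constant Redundancy

This section shows that a finite automaton separates distinct words of $F$ of equal length at distance below $2\tau$. The proof passes to a limit of pairs that defeat larger and larger automata. Such limits lie in the free profinite monoid [10], which we recall first.

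Let $h_m$ be the product of all morphisms from $Y^*$ to monoids with at most $m$ elements, viewed as a map onto its finite image. The inverse limit of these images is a compact metrizable monoid $\widehat{Y^*}$ in which $Y^*$ is dense. We use the following standard properties.

- Every morphism from $Y^*$ to a finite monoid extends continuously. In particular, each element other than $1$ has a first and a last letter.
- If two sequences of words have the same limit, any fixed finite automaton eventually gives the same output on both.
- The factor, prefix and suffix relations are closed.
- For each $s$, the limit $s^\omega=\lim s^{m!}$ exists and is idempotent.

Fix a morphism $h_F$ recognizing $F$, and let $\overline F\subseteq\widehat{Y^*}$ consist of the elements with image in $h_F(F)$. Like $F$, this set is closed under taking factors.

The next lemma is known [10]. We include the short proof.

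**Lemma 6.** The following hold in $\widehat{Y^*}$.

1. If $ab=a'b'$, then for some $s$, either $a=a's$ and $sb=b'$, or $a'=as$ and $sb'=b$.
2. An idempotent $g\ne1$ is not a factor of a finite word. If it is a factor of $ab$, then it is a factor of $a$ or of $b$.
3. If $a$ is a prefix of $b$ and $b$ is a factor of $a$, then $b$ is a prefix of $a$. The same holds for suffixes, and in every finite monoid.

*Proof:* 1) Take finite words $a_n\to a$ and $b_n\to b$. For fixed $m$, the products $a''b''$ with $h_m(a'')=h_m(a')$ and $h_m(b'')=h_m(b')$ form a regular language. Since $a_nb_n\to a'b'$, it contains $a_nb_n$ for large $n$. Comparing the two factorizations of this finite word gives a word $s_m$ that satisfies one of the alternatives under $h_m$. Take a convergent subsequence on which the alternative is the same.

2) Since $g=g^m$, its length truncated at $m$ equals $m$, for every $m$. This gives the first claim. For the second, apply part 1 to $ab=(pg)(gs)$.

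3) Write $b=as$ and $a=pbp'=pa(sp')$. Iteration gives $a=p^\omega a(sp')^\omega$. Hence $a=a(sp')^\omega$, which has prefix $as$. ∎

The main tool is a cancellation lemma. It removes from the context of an equation any idempotent that does not occur in the middle.

**Lemma 7.** Suppose that $aUb=aVb$ in $\widehat{Y^*}$, and that an idempotent $g$ is a factor of neither $U$ nor $V$. Then $a'Ub'=a'Vb'$ for some suffix $a'$ of $a$ and some prefix $b'$ of $b$, neither of which has $g$ as a factor.

*Proof:* By compactness, there is a morphism $h$ onto a finite monoid $M$ such that $h(g)$ is a factor of neither $h(U)$ nor $h(V)$. Call an element *light* if $h(g)$ is not a factor of its image. Factors of light elements are light.

In a finite word, a *marker* is an inclusion-minimal interval that is not light. Markers are never nested. Cutting after the end of every marker splits the word into nonempty *pieces*.

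A light interval $J$ contains at most $|M|$ marker ends. To see this, note that each marker ending in $J$ starts before $J$. Write two of them as $ps$ and $p's'$, where $p,p'$ are the parts before $J$ and $s$ is a proper prefix of $s'$. If $h(p)=h(p')$, then $p's$ is not light, contrary to the minimality of $p's'$.

Choose finite words $a_n,U_n,V_n,b_n$ converging to $a,U,V,b$, with $U_n,V_n$ light. Let $a_n'$ be the part of $a_n$ after its last cut. It contains no marker, so it is light. Let $b_n'$ be the shortest prefix of $b_n$ that is not light, or all of $b_n$ if there is none. In the first case $b_n'$ ends with a marker, so every later marker lies inside $b_n$.

The sequences of pieces of $a_nU_nb_n$ and $a_nV_nb_n$ therefore have the forms
$$(\alpha,\mu,\beta)\quad\text{and}\quad(\alpha,\nu,\beta),$$
where $\mu$ spells $a_n'U_nb_n'$ and $\nu$ spells $a_n'V_nb_n'$. By the bound on marker ends, each of $\mu,\nu$ has fewer than $R=2|M|+2$ pieces.

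Fix $m$. The words that end with a marker form a regular language, so a finite automaton can find the cuts. It can also compute the number of pieces modulo $R$ and, for each residue modulo $R$, the sum of the $h_m$-values of the pieces whose index has that residue. For large $n$, these outputs agree on our two words.

Thus $\mu$ and $\nu$ have equally many pieces. Their indices have distinct residues, so corresponding pieces have equal images. Consequently,
$$h_m(a_n'U_nb_n')=h_m(a_n'V_nb_n')\quad\text{for all large }n.$$
Pass to a subsequence with $a_n'\to a'$ and $b_n'\to b'$. Then $a'Ub'=a'Vb'$. Here $a'$ is light, and $b'$ is a light element followed by at most one letter. By Lemma 6(2), neither has $g$ as a factor. ∎

The following consequence is a weak form of a theorem of Rhodes and Steinberg on stabilizers [11].

**Lemma 8.** If $as=a$, then $s^\omega$ is a prefix of $s$.

*Proof:* Suppose that $s^\omega$ is not a factor of $s$. Lemma 7, with $U=s$ and $V=b=1$, gives an element $a'=a's$ that does not have $s^\omega$ as a factor. This is impossible, as $a'=a's^\omega$. So $s^\omega$ is a factor of $s$, and Lemma 6(3) applies. ∎

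**Theorem 9.** There is a morphism from $Y^*$ onto a finite monoid that recognizes $F$ and separates all distinct $x,y\in F$ with $|x|=|y|$ and $d(x,y)<2\tau$.

*Proof:* Otherwise, for every $m$, some such pair $x_m,y_m$ has $h_m(x_m)=h_m(y_m)$. Split off the longest common prefix and suffix of the pair, and align the remainders optimally. Along a subsequence, the list of edits is constant and all the common parts converge. We obtain
$$aUb=aVb\in\overline F,\tag{1}$$
where
$$U=u_1c_1u_2\cdots c_{k-1}u_k,\qquad V=v_1c_1v_2\cdots c_{k-1}v_k,\qquad k<2\tau.$$
Each pair $(u_i,v_i)$ is a single edit, so each entry is a letter or is empty. The elements $U,V$ have different first letters and different last letters. We will find two defects that use disjoint sets of these $k$ edits.

*Step 1: a minimal context.* For a solution $(a,b)$ of (1), let $Z(a,b)$ be the set of solutions $(a',b')$ in which $a'$ is a suffix of $a$ and $b'$ is a prefix of $b$. These sets are nonempty and compact. A chain of them has a common point $(a',b')$, and then $Z(a',b')$ lies in every member of the chain. By Zorn's lemma, we may assume that $Z(a,b)$ is minimal.

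Then, for every $(a',b')\in Z(a,b)$, the element $a$ is a suffix of $a'$ and $b$ is a prefix of $b'$. Lemmas 7 and 6(2) now give:
$$\text{every idempotent factor }g\ne1\text{ of }a\text{ or }b\text{ is a factor of some }c_i.\tag{2}$$

*Step 2: a defect on the left.* Apply Lemma 6(1) to $a\cdot Ub=a\cdot Vb$. After exchanging $U$ and $V$ if necessary, we have $as=a$ and $Vb=sUb$. The first letters of $U,V$ differ, so $s\ne1$.

Put $g=s^\omega$. Then $a=ag$, and by Lemma 8, $Vb$ has the prefix $g=gg$. By (2), there is a least $j$ such that $g$ is a factor of $c_j$. Let
$$U_0=u_1c_1\cdots c_{j-1}u_j,\qquad V_0=v_1c_1\cdots c_{j-1}v_j.$$
By Lemma 6(2), $g$ is not a factor of $V_0$. Hence Lemma 6(1) gives $g=V_0p$, where $pg$ is a prefix of $c_jv_{j+1}\cdots v_kb$.

We claim that $pg$ is a prefix of $c_j$. By Lemma 6(1), it is enough to consider the case that $c_j$ is a prefix of $pg$. But $pg$ is a factor of $V_0pg=g$, and so of $c_j$. Lemma 6(3) proves the claim.

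Since $a=ag$, the element $aUb$ now has the factor $g(U_0p)g$, which therefore lies in $\overline F$. Replace $c_1,\dots,c_{j-1},p$ by finite words with the same images under $h_F$ and the same first letters, keeping empty words empty. This turns $V_0p$ and $U_0p$ into words $u$ and $v$ with $d(u,v)\le j$.

The image $h_F(u)$ is idempotent and $uvu\in F$, so $u^ivu^{i'}\in F$ for all $i,i'\ge0$. Also, $uv$ starts with the first letter of $V$, and $vu$ starts with that of $U$. Thus $(u,v)$ is a defect, and $j\ge\tau$.

*Step 3: a disjoint defect on the right.* The mirror image of Step 2 gives an idempotent $g'$ with the following property: if $j'$ is the largest index such that $g'$ is a factor of $c_{j'}$, then $k-j'\ge\tau$.

Suppose that $j'<j$. Then each term of the sequence $g',\,c_{j'},\,V_0,\,g,\,c_j$ is a factor of the next, contrary to the maximality of $j'$. Hence $j\le j'$, and $k\ge j+(k-j')\ge2\tau$. This is a contradiction. ∎

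## IV. Correcting Substitutions in a Short Window

In this section $d$ is the Hamming distance. We separate words of $F_m$ at distance below $4\tau$ with only $(1+o(1))\log m$ bits, however large $\tau$ is.

The first ingredient is a hash for three short bursts. It uses Behrend's convexity argument [12], which Yekhanin [7] applied to codes of distance four.

**Lemma 10.** For $2\le Q\le B$, there is a hash on $\{0,\dots,Q-1\}^B$ with $\log B+O(\sqrt{\log B\log Q})$ bits that separates any two distinct words whose differences are covered by three intervals of length two.

*Proof:* Put $K=\lceil\sqrt{\log B/\log Q}\,\rceil$ and $H=\lceil B^{1/K}\rceil$. Take distinct points $v_1,\dots,v_B$ along a path with unit steps in the grid $[H]^K$. Let $\gamma_i=1$ for odd $i$ and $\gamma_i=Q$ for even $i$. The first part of the hash consists of
$$\sum\gamma_ix_i\bmod 6Q^2,\qquad \sum\gamma_ix_iv_i\bmod 6Q^2H,\qquad \sum\gamma_ix_i\|v_i\|^2\bmod 6Q^2KH^2.$$
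For the second part, add the $x_i$ modulo $Q$ within each residue class of $v_i$ modulo $20Q^2$. Apply to this word of length $(20Q^2)^K$ a greedy hash for distance six. The total number of bits is $K\log H+O(K\log Q+\log H)$, as required.

Suppose that the first parts agree for $x,y$ as in the statement. Put $c_i=\gamma_i(x_i-y_i)$ and $c_{B+1}=0$. At most six $c_i$ are nonzero and $|c_i|<Q^2$, so the congruences for the difference hold over the integers. Therefore $\sum c_i=0$, and
$$\sum_i c_i\|v_i-v\|^2=0\quad\text{for every }v.\tag{3}$$

Cover the support greedily by at most three disjoint pairs $\{i_j,i_j+1\}$ with $c_{i_j}\ne0$. The totals $C_j=c_{i_j}+c_{i_j+1}$ are nonzero by the choice of $\gamma_i$, and they sum to zero. Number them so that all $C_j$ with $j\ge2$ have the same sign.

Put $v=v_{i_1}$ and $\rho=\max_j\|v_{i_j}-v\|\ge1$. Since the path has unit steps, (3) gives
$$\rho^2\le\Big|\sum_jC_j\|v_{i_j}-v\|^2\Big|\le3Q^2(2\rho+1).$$
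Thus $\rho\le9Q^2$, and the points $v_i$ on the support are distinct modulo $20Q^2$. The second part of the hash separates $x$ and $y$. ∎

We apply this hash once at each level of a tree. Most errors are hidden from most levels, so that only three remain visible. The use of the factor order along a tree is in the spirit of Simon's factorization forests [13].

**Construction A.** Let $h:Y^*\to M$ be the morphism of Theorem 9. For large $m$, put $k=\lceil(\log m)^{1/3}\rceil$ and $B=\lceil m^{1/k}\rceil$. Write a word $x$ of length at most $m$ on the leaves of the complete $B$-ary tree of depth $k$, from the left, leaving surplus leaves empty. Let $x_I$ be the subword below a node $I$.

Suppose that the children of an internal node $I$ have images $\mu_1,\dots,\mu_B$. Child $b$ is *visible* if $\mu_b$ is a factor of both $\mu_1\cdots\mu_{b-1}$ and $\mu_{b+1}\cdots\mu_B$. Otherwise it is *hidden*. A hidden child is the first or last one with its image, so at most $2|M|$ children are hidden.

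Let $\sigma_I(x)$ be $(\mu_1,\dots,\mu_B)$ with the hidden entries replaced by $*$. Let $\eta_I(x)$ list the hidden entries in order. For a constant $Q$, we can regard $\sigma_I(x)$ as an element of $\mathbb Z_Q^B$ and $\eta_I(x)$ as an element of $\mathbb Z_Q$. Let $\sigma_j(x)$ and $\eta_j(x)$ be their sums over the nodes at depth $j$. The hash of $x$ consists of:

1. the hash of Lemma 10 applied to $\sigma_j(x)$, for each $j<k$;
2. a greedy hash of the concatenation $\sigma_0(x)\cdots\sigma_{k-1}(x)$, for distance $16\tau^2(2|M|+1)(4|M|+1)$;
3. the values $\eta_j(x)$, for each $j<k$. □

**Theorem 11.** Construction A has $\log m+O((\log m)^{2/3})$ bits. It separates all distinct $x,y\in F$ of equal length at most $m$ whose Hamming distance is less than $4\tau$.

*Proof:* The number of bits is $k(\log B+O(\sqrt{\log B}))+O(\log(kB))$, which gives the stated bound. Suppose that such words $x,y$ have the same hash.

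Call a node *dirty* if $x_I\ne y_I$. A dirty internal node is *plain* if it has exactly one dirty child $I'$, the image $h(x_I)$ is a factor of $h(x_{I'})$, and $h(y_I)$ is a factor of $h(y_{I'})$.

Fewer than $4\tau$ nodes have several dirty children. Along a path from the root to a dirty leaf, each of the ideals $Mh(x_I)M$ and $Mh(y_I)M$ can only grow, and does so at most $|M|$ times. Hence at most $4\tau(2|M|+1)$ dirty internal nodes are not plain.

*Claim.* At a plain node, $\sigma_I(x)$ and $\sigma_I(y)$ differ in at most one entry. If they differ, then $d(x_I,y_I)\ge\tau$.

The image of any clean child is a factor of both $h(x_{I'})$ and $h(y_{I'})$. Its visibility condition on the side containing $I'$ therefore holds in both words. On the other side, the two words coincide. So only the entry of $I'$ can differ.

If it does, then $I'$ is visible in one of the words, say $x$. Write
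$$\mu=h(x_I)=\pi\alpha\beta,\qquad h(y_I)=\pi\alpha'\beta,$$
where $\alpha,\alpha'$ are the images at $I'$. Then $\mu$ is a factor of $\alpha$, which is a factor of both $\pi$ and $\beta$. By Lemma 6(3), $\pi=\mu\xi$ and $\beta=\xi'\mu$ for some $\xi,\xi'\in M$.

Put $\theta=\xi\alpha\xi'$. Then $\mu\theta\mu=\mu$, and so $\mu\theta\pi=\pi$ and $\beta\theta\mu=\beta$. Choose a word $s$ with image $\theta$, and let $u=x_Is$ and $v=y_Is$. For all $i,j\ge0$,
$$h(u^ivu^jx_I)=(\mu\theta)^i\,\pi\alpha'\beta\,(\theta\mu)^{j+1}=h(y_I).$$
As $y_I\in F$, it follows that $u^ivu^j\in F$. The words $u,v$ are distinct and have equal length, so they form a defect. This proves the claim.

Consider a depth $j$ at which every dirty node is plain. Since $d(x,y)<4\tau$, the claim shows that $\sigma_j(x)$ and $\sigma_j(y)$ differ in at most three entries. By part 1 of the hash, they are equal.

At each remaining depth, they differ in at most $4\tau(4|M|+1)$ entries, because a differing entry comes from a dirty child or from a hidden child of a dirty node. Part 2 of the hash now shows that $\sigma_j(x)=\sigma_j(y)$ at every depth.

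Let $I$ be the deepest internal node that contains all the differences. It is the only dirty node at its depth. Hence $\sigma_I(x)=\sigma_I(y)$ and, by part 3, $\eta_I(x)=\eta_I(y)$. So each child of $I$ has the same image in both words.

By Theorem 9, each dirty child of $I$ contains at least $2\tau$ differences. In particular it is not a leaf, so the choice of $I$ forces at least two dirty children. This gives $d(x,y)\ge4\tau$, a contradiction. ∎

## V. Correcting Multiple Errors

We return to all three distances. To count read vectors we use the standard Markov chain of maximal entropy [9].

Given $s\in F$, cut $[n]$ from the left into *slots* of length $|s|+\kappa$, ignoring any remainder. A slot of a word is a *hit* if it ends with $s$.

**Lemma 12.** There are constants $\lambda>1$ and $c>0$ such that $|F_n|$ and $|\mathcal R_n|$ are $\Theta(\lambda^n)$, and the following holds uniformly in $s\in F$, $m$ and $k$. The fraction of $F_n$ with at most $k$ hits among $m$ given slots is
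$$O\big(\Pr[\operatorname{Bin}(m,c\lambda^{-|s|})\le k]\big).$$

*Proof:* Form the automaton whose states are the nonempty sets of vertices. A letter sends $S$ to the set of endpoints of the edges from $S$ with that label, if there are any. Take a strongly connected component with no outgoing edges. By primitivity, from each of its states and for each $s\in F$, some word $ps$ with $|p|=\kappa$ can be read. So the labels of its walks are exactly $F$.

Let $\lambda$ and $\nu$ be the Perron eigenvalue and a positive right eigenvector of this component. Start at a uniform state, and take each edge $S\to S'$ with probability $\nu_{S'}/(\lambda\nu_S)$. Every word of $F_n$ then has probability $\Theta(\lambda^{-n})$. Given the past, each slot is a hit with probability at least $c\lambda^{-|s|}$. This proves the claims about $F_n$.

Primitivity also gives $|\mathcal R_n|\ge|F_{n-2\kappa}|$ and $|F_{j(\kappa+1)}|\ge2^j$. The latter shows that $\lambda>1$. ∎

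**Lemma 13.** For fixed $t$, we have $r(n,2t)\ge\lfloor t/\delta\rfloor\log n-O(1)$. If $t\ge\tau$, then also $r(n,2t)\ge\log\log n-O(1)$.

*Proof:* Let $\mathcal C$ have minimum distance greater than $2t$. Let $a,b$ attain $\delta$, with $|a|\le|b|$.

Choose a word $y$ such that $zy\in F$ and $s=zazy$ is not a prefix of $s'=zbzy$. If $|a|=|b|$, any extension $y$ works. Otherwise, the prefix relation determines the letters of $y$ one at a time, so it holds for at most one $y$ of each length. Since $z$ has at least two extensions of length $\kappa+1$, a suitable $y$ exists.

By Lemma 12, all but an exponentially small fraction of $F_n$ have $\Omega(n)$ hits of $s$. In such a codeword, replace any $k=\lfloor t/\delta\rfloor$ of these occurrences by $s'$. The result lies in $F$, since $z$ is synchronizing, and it is within distance $t$ of the codeword.

Different choices give different results, as one sees at the first slot where they disagree. Different codewords give different results by the triangle inequality. All results have the same length $n+O(1)$. Hence $|\mathcal C|=O(\lambda^n/n^k)$.

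For the second bound, take the set $S$ of $p=\lfloor\epsilon\log n\rfloor$ words from Lemma 5. Choose $\epsilon>0$ so that $\lambda^{-|s|}\ge n^{-1/2}$ for $s\in S$. By Lemma 12, all but a fraction $O(1/n)$ of $F_n$ have a slot that ends with a word of $S$. Varying this word in the first such slot partitions them into classes of size $p$. Each class has diameter at most $2\tau\le2t$, so it contains at most one codeword. Hence $|\mathcal C|=O(\lambda^n/\log n)$. ∎

For the upper bounds, we first confine the differences between read vectors to a few short windows.

**Lemma 14.** Fix $D$. There are $T\subseteq\mathcal R_n$ with $|T|=\Omega(|\mathcal R_n|)$ and $P=\Theta(\log n)$ with the following property. Any distinct $x,y\in T$ with $d(x,y)\le D$ have an optimal alignment whose edits form at most $\lfloor D/\delta\rfloor$ groups, each spanning at most $P$ letters of either word.

*Proof:* Fix a prefix of a read vector that ends with $z$, and a suffix of a read vector that begins with $z$. By primitivity, $\Omega(\lambda^n)$ read vectors have this prefix and this suffix, without overlap. Let $T$ consist of those that also contain $z$ in every window of length $L=\lceil C\log n\rceil$. For a large constant $C$, Lemma 12 and a union bound show that this discards $o(\lambda^n)$ words.

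Take an optimal alignment of $x,y$ that matches the fixed prefix and suffix. Split its edits into groups at the runs of at least $L$ matched letters. Each group spans at most $P=DL$ letters, and the matched runs on both sides of it contain $z$.

So the group turns a factor $zaz$ of $x$ into a factor $zbz$ of $y$. Optimality gives $a\ne b$. Hence the group has at least $\delta$ edits. ∎

**Theorem 15.** Fix a read channel and one of the three distances. Then $1\le\tau\le\delta\le2\tau$. For fixed $t\ge0$ and $D\in\{2t,2t+1\}$, the following hold as $n\to\infty$.

**(a)** If $t<\tau$, then $r(n,D)=O(1)$.

**(b)** If $\tau\le t<\delta$, then $r(n,D)=\Theta(\log\log n)$. For the Hamming distance,
$$\log\log n-O(1)\le r(n,D)\le\log\log n+O\big((\log\log n)^{2/3}\big).$$

**(c)** If $t\ge\delta$, then
$$\lfloor t/\delta\rfloor\log n-O(1)\le r(n,D)\le\lfloor D/\delta\rfloor\log n+O(\log\log n).$$
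For the Hamming distance, the coefficient $\lfloor D/\delta\rfloor$ can be lowered by one.

**(d)** For the Hamming distance and $\delta\le t<2\delta$,
$$r(n,D)=\log n+O\big(\sqrt{\log n\log\log n}\big).$$

*Proof:* The lower bounds follow from Lemma 13. For (a), we have $D<2\tau$, so the largest fiber in $\mathcal R_n$ of the morphism of Theorem 9 is a suitable code. Comparing (a) with Lemma 13 at $t=\delta$ shows that $\tau\le\delta$, and Lemma 5 gives $\delta\le2\tau$.

For each remaining upper bound, we give a hash that separates distinct $x,y\in T$ with $d(x,y)\le D$. Its largest fiber in $T$ is the code.

(b) Since $D<2\delta$, there is only one group. As $|x|=|y|$, the words agree outside a window of length $P$. Cut $[n]$ into blocks of length $2P$ in two ways, offset by $P$, with shorter blocks at the ends. For each way, add the greedy hashes of the blocks. In one of the two ways exactly one block differs, so its sum separates $x,y$. This uses $O(\log P)$ bits.

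For the Hamming distance, use a single partition into blocks of length $P$, the last possibly shorter. Add the hashes of Construction A over all blocks. Also add the images under the morphism of Theorem 9, separately over the odd and the even blocks.

Note that $D<2\delta\le4\tau$. If just one block differs, the first sum separates $x,y$ by Theorem 11. Otherwise two adjacent blocks differ, and one of them has fewer than $2\tau$ differences. Then one of the other two sums separates $x,y$. The total is $\log P+O((\log P)^{2/3})$ bits.

(c) Put $k=\lfloor D/\delta\rfloor$. By Lemma 14, each word of $T$ has at most $n^kP^{O(1)}$ others within distance $D$. Greedy coloring gives the general bound.

For the Hamming distance, we use Varshamov's argument. Identify $Y$ with $\{0,\dots,|Y|-1\}$. At most $n^{k-1}P^{O(1)}$ of the difference vectors $x-y$ have their last nonzero entry at a given position. Take a prime $p$ of this order that exceeds both this count and $|Y|$. Each such vector forbids one value of the corresponding coefficient, so we can choose $\gamma_1,\dots,\gamma_n\in\mathbb Z_p$ in turn so that $\sum\gamma_i(x_i-y_i)\ne0$ for all of them. Use the hash $\sum\gamma_ix_i$.

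(d) Since $D<4\delta$, there are at most three groups. Replace each block of length $P$ by its greedy hash, which takes $Q=P^{O(1)}$ values. The resulting words are distinct, and their differences are covered by three intervals of length two. Apply Lemma 10. ∎

## VI. Weighted and Constrained Reads

We now consider the model proposed in the conclusion of [5]. The input is binary, and a window has the level $\sum_{i=1}^\ell w_ix_i$, with real weights satisfying $w_1w_\ell\ne0$. The read vector is obtained by multiplying the input polynomial by
$$W(X)=\sum_{i=1}^\ell w_iX^{\ell-i}.$$
It therefore determines the input.

**Proposition 16.** For weighted reads under the Hamming distance, $\delta$ is the least number of terms of $W(X)e(X)$, over nonzero polynomials $e$ with coefficients in $\{0,\pm1\}$. If no root of unity is a zero of $W$, then $\tau=\delta$, so the $\log\log n$ range is empty.

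*Proof:* Suppose that two inputs give the same reads in at least $3^\ell$ consecutive windows. On this stretch, consecutive $(\ell-1)$-tuples of their difference are related by a fixed invertible linear map. The tuples lie in $\{0,\pm1\}^{\ell-1}$, so the difference has a period of at most $3^{\ell-1}$ throughout the stretch. Its periodic extension is annihilated by $W$.

Let $z$ consist of the reads of the windows inside $0^m1^m$, with $m=3^\ell$. The difference of any other input with these reads from $0^m1^m$ is periodic, nonnegative on the first half, and nonpositive on the second. It must vanish. Thus $z$ labels only one walk and is synchronizing. The differences between words $zaz,zbz\in F$ of equal length are then exactly the shifts of the products $We$. This gives the formula for $\delta$.

Given a defect with $d(u,v)=\tau$, compare inputs for $u^jvu^j$ and $u^{2j+1}$, with $j$ large. Their difference extends to a two-sided sequence $e$ over $\{0,\pm1\}$, with periodic tails, such that $We$ has exactly $\tau$ terms.

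If $p$ is a common period of the tails, then $(1-X^p)e$ has finite support. By Bézout's identity, so does $Ge$, where $G=\gcd(W,1-X^p)$. If no root of unity is a zero of $W$, then $G=1$, and hence $\tau\ge\delta$. ∎

**Remark 17.** For $\ell\ge2$, every nonzero multiple of $W$ has at least two terms, so $\delta\ge2$. Theorem 15 then gives $r(n,2t)\le(t-1)\log n+O(\log\log n)$ for every $t\ge1$. Thus the bound $t\log n-O(1)$ fails for every such weight vector, including the uniform one.

This contradicts [5, Theorem 17], which for $\ell=t=2$ already conflicts with [4]. The proof in [5] applies its Lemma 16 as if the parameter $\lambda=1-2p4^{-p}$, in the notation of that paper, were constant. The sum bounded there is in fact of order $(4^p/p)^t$. With this correction, the clique cover gives $t\log\log n-O(1)$.

**Example 18.** For composition reads with any $q,\ell\ge2$, Example 4 and Theorem 15(b) show that minimum Hamming distance four costs $(1+o(1))\log\log n$ bits. This closes the factor-two gap in [4, Corollary 5].

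**Example 19.** Take the bell-shaped weights $W=(1+X)^{\ell-1}$, with $\ell\ge2$. By Descartes' rule of signs, a nonzero multiple of $(1+X)^j$ has at least $j+1$ terms. Hence $\delta=\ell$.

In the proof of Proposition 16, $G$ divides $1+X$. So $We=(W/G)(Ge)$ has at least $\ell-1$ terms. The input $\cdots0101\,1010\cdots$ attains this, and $\tau=\ell-1$.

Thus up to $\ell-2$ substitutions cost $O(1)$ bits, and $\ell-1$ cost $(1+o(1))\log\log n$ bits. Any number from $\ell$ to $2\ell-1$ costs $(1+o(1))\log n$ bits.

**Example 20.** When insertions and deletions are allowed, unconstrained inputs give $\tau=\delta=1$, because lengthening a long run inserts a single read. Constraints can change this. Consider DNA strands with no two equal adjacent letters, read by composition with $\ell=2$, under the edit distance.

The reads are the undirected edges of a walk in $K_4$. Two distinct consecutive edges determine the walk, so they are synchronizing. The endpoints of a walk determine the sum modulo two of the incidence vectors of its edges, and any single edit changes this sum. Going out and back along an edge costs two insertions. Hence $\delta=2$.

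Suppose that a defect has $d(u,v)=1$. Then $uu$ is not synchronizing, so $u$ is a power of one edge $e$. But then $uvu$ contains $ee'e$ with $e'\ne e$, which is not a walk. Hence $\tau=2$, and one arbitrary edit in the reads costs only $O(1)$ bits beyond the constraint.

## VII. Conclusion

For every read channel and every fixed number of errors, the optimal redundancy is bounded, of order $\log\log n$, or of order $\log n$. The two thresholds $\tau$ and $\delta$ decide which. For substitutions, we also found the leading term whenever $\tau\le t<2\delta$.

Three matters remain open. For $t\ge2\delta$ we have not determined the leading coefficient. That problem contains, at $\ell=1$, the classical problem of nonbinary codes with fixed distance, which is unresolved in general [7]. When insertions and deletions are allowed, our bounds match only up to a constant factor. Finally, Theorem 9 rests on compactness and gives no bound on the size of its checksum. An explicit bound would be useful for measured pore tables.
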